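\documentclass[letterpaper,11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Dist}{\operatorname{Dist}}
\newcommand{\eproof}{\hfill$\Box$}

\begin{document}

\title{Fault-Tolerant Multi-Agent Optimization -- A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{center}
Technical Report\\
\end{center}

\begin{abstract}
We consider $n$ agents that seek to minimize a combination of their convex scalar cost functions while up to $f<n/3$ of them fail. Su and Vaidya gave an iterative algorithm for Byzantine faults under which the set $\calN$ of non-faulty agents reaches asymptotic consensus. They proved that the estimates approach optima of convex combinations of the non-faulty costs with at least $|\calN|-f$ weights no smaller than $\frac{1}{2(|\calN|-f)}$.

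This report gives a short, self-contained proof of that theorem and of its counterpart for crash faults. The original proof writes the filtered gradient of every iteration as a suitable convex combination. We only check the sign of a sum of two derivatives at a fixed point. No matrix products, supermartingale lemma, or convexity and closedness of the solution set are needed. The proof also dispenses with Lipschitz derivatives and square-summable stepsizes, and it yields the slightly better threshold $\frac{1}{2(|\calN|-f)-1}$.
\end{abstract}

\section{System Model and Problem Formulation}
\label{sec:model}

We work in the model of Su and Vaidya \cite{SV3}. There are $n>3f$ agents, which communicate in synchronous rounds over a complete network. An unknown set $\calF$ of $\phi\le f$ agents is faulty, and the other agents form the set $\calN$. An agent that crashes stops for good, possibly after sending only some messages of its last round. A Byzantine agent may send anything, including different values to different recipients.

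Agent $i$ holds a convex differentiable function $h_i:\reals\to\reals$ with $|h_i'|\le L$, whose set of minimizers is non-empty and bounded. Take a compact interval containing all these sets. Every convex combination of the $h_i$ strictly decreases to its left and strictly increases to its right. Hence every such combination has minimizers, and they all lie in that interval.

The stepsizes satisfy
\[
\lambda[t]\ge 0,\qquad \lambda[t]\to 0,\qquad \sum_{t}\lambda[t]=\infty .
\]
In \cite{SV3} it is further assumed that each $h_i'$ is $L$-Lipschitz and that $\lambda[t]$ is non-increasing and square-summable. We do not use these assumptions.

Each of the two problems of \cite{SV3} specifies a family of objectives.

\begin{description}
\item[Problem 1 (crash faults).] The objectives are the functions $\sum_{i\in\calN}h_i+\sum_{i\in\calF}\alpha_ih_i$ with $0\le\alpha_i\le1$, scaled to have total weight $1$.
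\item[Problem 2 with parameters $\beta,\gamma$ (Byzantine faults).] The objectives are the convex combinations $\sum_{i\in\calN}\alpha_ih_i$ in which at least $\gamma$ weights exceed $\beta$.
\end{description}

Let $x_j[t]$ be the estimate of agent $j$ after $t$ iterations, with $x_j[0]$ arbitrary, and put
\[
M[t]=\max_{j\in\calN}x_j[t],\qquad m[t]=\min_{j\in\calN}x_j[t],\qquad D[t]=M[t]-m[t].
\]
As in the theorems of \cite{SV3}, an algorithm \emph{solves} a problem if two conditions hold in every execution. First, $D[t]\to0$ (asymptotic consensus). Second, for each $j\in\calN$, the distance from $x_j[t]$ to the set of all minimizers of objectives tends to $0$ (optimality).

With the algorithms numbered as in \cite{SV3}, the results are these.
\begin{itemize}
\item (Theorem \ref{thm:crash}) Algorithms 1 and 2 solve Problem 1. This gives Theorems 1 and 2 of \cite{SV3}.
\item (Theorem \ref{thm:byz}) Algorithm 3 solves Problem 2 whenever $\gamma\le|\calN|-f$ and $\beta<\frac1{2(|\calN|-f)-1}$, in particular for $\beta=\frac1{2(|\calN|-f)}$. This gives the main result of \cite{SV3}, its Theorem 4.
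\end{itemize}

After a review of earlier work in Section \ref{sec:related}, we treat crash faults in Section \ref{sec:crash} and Byzantine faults in Section \ref{sec:byz}. The latter section needs only Lemma \ref{lem:barrier} from the former. Section \ref{sec:discussion} compares the proof with the original one.

\section{Related Work}
\label{sec:related}

Su and Vaidya introduced Problem 2 in \cite{SV1} and showed there that $\gamma>|\calN|-f$ is unachievable. The three algorithms below are theirs \cite{SV3}. Their analysis of Algorithm 3 uses a matrix representation of Byzantine consensus \cite{V}, a convergence rate for products of stochastic matrices \cite{AT}, and the Robbins--Siegmund lemma \cite{RS}. The sequel \cite{SV4} treats constraints and directed networks. It also relies on matrix products, and it assumes Lipschitz derivatives and square-summable stepsizes. This line of work was later published in \cite{SVpodc,SVtac}. Our comparison is with the reports \cite{SV3,SV4}; we have not examined the proofs in \cite{SVpodc,SVtac}, and we claim no priority for the weaker hypotheses.

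Several of our ingredients are known, although we prove all of them. Comparing sorted lists to show that a trimmed mean contracts the range of the non-faulty values (Lemmas \ref{lem:order} and \ref{lem:consensus}) goes back to Dolev et al.\ \cite{DLPSW}. Following the largest estimate downward (Lemma \ref{lem:barrier}) is essentially the argument of Sundaram and Gharesifard \cite[Section VII]{SG}, who use the same stepsize conditions. They apply it to a different algorithm and obtain convergence to the convex hull of the local minimizers, which gives no bound on the weights. Interpolation with the uniform weights, and weight vectors with one heavy entry, occur in the proofs of Lemmas 1 and 11 of \cite{SV3}, where they serve to show that solution sets are convex and closed.

What this report adds is the sign condition of Lemma \ref{lem:sign}. With it, the elementary argument about the largest estimate delivers the full guarantee on the weights.

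\section{Multi-Agent Optimization with Crash Faults}
\label{sec:crash}

\subsection{Algorithms 1 and 2}

Each average below is taken over the values that agent $j$ actually receives, its own included.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1}, computation of $x_j[t+1]$ at agent $j$:
\smallskip\hrule
\begin{description}
\item[Step 1:] Send $x_j[t]$ to all agents. Each agent $i$ replies with $h_i'(x_j[t])$.
\item[Step 2:] Let $\bar g$ be the average of the replies. Send $s_j=x_j[t]-\lambda[t]\bar g$ to all agents.
\item[Step 3:] Let $x_j[t+1]$ be the average of the values $s_i$.
\end{description}
\hrule

\bigskip\hrule\smallskip
\noindent{\bf Algorithm 2}, computation of $x_j[t+1]$ at agent $j$:
\smallskip\hrule
\begin{description}
\item[Step 1:] Send $(x_j[t],h_j'(x_j[t]))$ to all agents.
\item[Step 2:] Let $x_j[t+1]$ be the average of the values $x_i[t]-\lambda[t]h_i'(x_i[t])$.
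\end{description}
\hrule

\subsection{Correctness of Algorithms 1 and 2}

We will see that, for all large $t$ and all $j\in\calN$, each algorithm in this report has the form
\begin{equation}
\label{eq:form}
x_j[t+1]=u_j[t]-\lambda[t]\,d_j[t],\qquad m[t]\le u_j[t]\le M[t],\qquad |d_j[t]|\le L .
\end{equation}

\begin{lemma}
\label{lem:barrier}
Let $c\in\reals$ and $\delta>0$, and assume $D[t]\to0$. Suppose that for all large $t$ and all $j\in\calN$, relation \eqref{eq:form} holds and $m[t]>c$ implies $d_j[t]\ge\delta$. Then $\limsup_t M[t]\le c$.
\end{lemma}

\begin{proof}
Call $t$ \emph{low} if $m[t]\le c$. For large $t$, \eqref{eq:form} gives
\[
M[t+1]\le
\begin{cases}
c+D[t]+L\lambda[t] & \text{if $t$ is low},\\
M[t]-\delta\lambda[t] & \text{otherwise}.
\end{cases}
\]
There are infinitely many low times. Otherwise $\sum_t\lambda[t]=\infty$ would force $M[t]\to-\infty$, although eventually $M[t]\ge m[t]>c$. So the last low time $s$ before $t$ tends to infinity with $t$, and
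\[
M[t]\le M[s+1]\le c+D[s]+L\lambda[s]\longrightarrow c .
\]
\eproof
\end{proof}

Lower bounds on $m[t]$ will follow by \emph{reflection}. For each of the three algorithms, negating all estimates and messages turns an execution with costs $h_i(x)$ into an execution with costs $h_i(-x)$.

\begin{theorem}
\label{thm:crash}
Under crash faults, Algorithms 1 and 2 solve Problem 1.
\end{theorem}

\begin{proof}
Let $\calS\supseteq\calN$ be the set of agents that never crash. Then $p=\frac1{|\calS|}\sum_{i\in\calS}h_i$ is an objective of Problem 1. In an iteration that starts after the last crash, all agents in $\calS$ average the same list in their final step. From then on they share one estimate $x[t]$, so $D[t]=0$, and both algorithms reduce to
\[
x[t+1]=x[t]-\lambda[t]\,p'(x[t]).
\]
Write $\arg\min p=[a,b]$. For every $c>b$, Lemma \ref{lem:barrier} applies with $\delta=p'(c)>0$, because $p'$ is non-decreasing. Hence $\limsup_t x[t]\le b$. By reflection, $\liminf_t x[t]\ge a$.
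\eproof
\end{proof}

\section{Synchronous Iterative Algorithm for Byzantine Faults}
\label{sec:byz}

For a finite list $v$ of reals, $v_{(r)}$ denotes its $r$-th smallest entry, counted with multiplicity.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 3}, computation of $x_j[t+1]$ at agent $j$:
\smallskip\hrule
\begin{description}
\item[Step 1:] Send $(x_j[t],h_j'(x_j[t]))$ to all agents, including $j$.
\item[Step 2:] Collect one pair from each agent, replacing a missing pair by an arbitrary default. Let $w$ be the list of the $n$ first entries, and $g$ the list of the $n$ second entries.
\item[Step 3:] Set $x_j[t+1]=u_j[t]-\lambda[t]\,d_j[t]$, where
\[
u_j[t]=\frac1{n-2f}\sum_{r=f+1}^{n-f}w_{(r)},\qquad
d_j[t]=\frac{g_{(f+1)}+g_{(n-f)}}2 .
\]
\end{description}
\hrule\medskip

Put $k=|\calN|-f=n-f-\phi$. Call a convex combination $\sum_{i\in\calN}\alpha_ih_i$ \emph{valid} if at least $k$ of its weights are at least $\frac1{2k-1}$. Let $Y$ be the set of all minimizers of valid functions. This set is bounded, as noted in Section \ref{sec:model}. It is contained in the set $\widetilde Y$ of \cite{SV3}, which is defined in the same way with threshold $\frac1{2k}$.

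Since $|\calN|\ge2f+1$, we have
\begin{equation}
\label{eq:uniform}
\frac1{|\calN|}\ge\frac1{2k-1}.
\end{equation}
In particular, the plain average of the non-faulty costs is valid.

\subsection{Update Dynamic -- Order Statistics}

\begin{lemma}
\label{lem:order}
Let a list $w$ of length $n$ arise from a list $v$ by adding $\phi\le f$ arbitrary entries. Then
\[
v_{(r-\phi)}\le w_{(r)}\le v_{(r)}\qquad\text{for } f<r\le n-f .
\]
\end{lemma}

\begin{proof}
At least $r-\phi$ of the $r$ smallest entries of $w$ come from $v$, which gives the left inequality. The $r$ smallest entries of $v$ all occur in $w$, which gives the right one.
\eproof
\end{proof}

Thus every estimate used in Step 3 lies between two non-faulty estimates, and every gradient used there lies between two non-faulty gradients. So Algorithm 3 satisfies \eqref{eq:form}.

\subsection{Correctness of Algorithm 3}

\begin{lemma}
\label{lem:consensus}
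Under Algorithm 3, $D[t]\to0$.
\end{lemma}

\begin{proof}
Let $v=(x_i[t])_{i\in\calN}$. By Lemma \ref{lem:order}, for every $j\in\calN$,
\[
\sum_{r=f+1}^{n-f}v_{(r-\phi)}\;\le\;(n-2f)\,u_j[t]\;\le\;\sum_{r=f+1}^{n-f}v_{(r)} .
\]
After common terms are cancelled, each of the two sums has $\phi$ terms left, so they differ by at most $fD[t]$. Therefore
\[
D[t+1]\le\rho D[t]+2L\lambda[t],\qquad\text{where }\rho=\frac f{n-2f}<1 .
\]
Since $\lambda[t]$ is bounded, so is $D[t]$. Taking upper limits gives $\limsup_t D[t]\le\rho\limsup_t D[t]$, and hence $D[t]\to0$.
\eproof
\end{proof}

The next lemma is the only place where weights are constructed. It does not involve the execution.

\begin{lemma}
\label{lem:sign}
Let $c\notin Y$ and $v=(h_i'(c))_{i\in\calN}$. If $\sum_iv_i\ge0$, then $v_{(1)}+v_{(k)}>0$.
\end{lemma}

\begin{proof}
Number the non-faulty agents so that $v_1\le v_2\le\cdots$, and suppose that $v_1+v_k\le0$. Then also $v_1\le0$. The probability vector
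\[
\alpha=\frac1{2k-1}\,\bigl(k,\underbrace{1,\dots,1}_{k-1},\underbrace{0,\dots,0}_{f}\bigr)
\qquad\text{satisfies}\qquad
\sum_i\alpha_iv_i\le\frac{v_1+(k-1)(v_1+v_k)}{2k-1}\le0 .
\]
For the uniform probability vector the corresponding sum is non-negative. So some $\alpha^*$ on the segment between these two vectors satisfies $\sum_i\alpha_i^*h_i'(c)=0$, which means that $c$ minimizes $\sum_i\alpha_i^*h_i$. By \eqref{eq:uniform}, the first $k$ entries are at least $\frac1{2k-1}$ at both ends of the segment, and hence at $\alpha^*$. Thus $c\in Y$, a contradiction.
\eproof
\end{proof}

\begin{theorem}
\label{thm:byz}
In every execution of Algorithm 3,
\[
D[t]\to0\qquad\text{and}\qquad\max_{j\in\calN}\Dist(x_j[t],Y)\to0 .
\]
Hence Algorithm 3 solves Problem 2 for all $\gamma\le|\calN|-f$ and $\beta<\frac1{2(|\calN|-f)-1}$.
\end{theorem}

\begin{proof}
The first limit is Lemma \ref{lem:consensus}. For the second, fix a minimizer $x^*$ of $\sum_{i\in\calN}h_i$, so that $x^*\in Y$. Since $Y$ is bounded, the numbers
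\[
a=\sup\{c<x^*:c\notin Y\},\qquad b=\inf\{c>x^*:c\notin Y\}
\]
are finite. By their definition, $[a,b]$ lies in the closure of $Y$. It therefore suffices to show that $\limsup_tM[t]\le b$, as reflection then gives $\liminf_tm[t]\ge a$.

Take any $c>x^*$ with $c\notin Y$, and let $v=(h_i'(c))_{i\in\calN}$. Convexity gives $\sum_iv_i\ge0$, so by Lemma \ref{lem:sign},
\[
\delta=\tfrac12\bigl(v_{(1)}+v_{(k)}\bigr)>0 .
\]
Suppose that $m[t]>c$. Then each non-faulty agent $i$ sends a gradient $h_i'(x_i[t])\ge v_i$, so the $r$-th smallest non-faulty gradient is at least $v_{(r)}$ for every $r$. By Lemma \ref{lem:order}, the list $g$ of any agent $j\in\calN$ satisfies
\[
g_{(f+1)}\ge v_{(f+1-\phi)}\ge v_{(1)},\qquad g_{(n-f)}\ge v_{(n-f-\phi)}=v_{(k)} .
\]
Hence $d_j[t]\ge\delta$. Lemma \ref{lem:barrier} now gives $\limsup_tM[t]\le c$, and taking the infimum over $c$ gives $\limsup_tM[t]\le b$.
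\eproof
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

The table shows what becomes of each part of the proof of Theorem 4 in \cite{SV3}. The numbers in the left column refer to that report.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.56\textwidth}|p{0.36\textwidth}|}
\hline
{\bf Original proof} & {\bf This report}\\ \hline
Reduced graphs, matrix products and their ergodicity (Theorem 3, Lemma 12) & One scalar recursion (Lemma \ref{lem:consensus})\\ \hline
Convex representations of the filtered gradient and estimate in each iteration (Lemma 14, Propositions 2 and 3) & Order statistics and one sign check (Lemmas \ref{lem:order} and \ref{lem:sign})\\ \hline
Resilient points, the Robbins--Siegmund lemma, and the nested cases taken over from Theorem 2 & The last low time (Lemma \ref{lem:barrier})\\ \hline
Convexity and closedness of $\widetilde Y$ (Lemmas 10 and 11) & Not needed\\ \hline
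Summability of $\lambda[t]D[t]$ (Lemma 13) & Not needed\\ \hline
\end{tabular}
\end{center}

Much of the saving comes from the way gradients taken at different estimates are compared. In \cite{SV3} they are all moved to the estimate of one agent, which creates an error of up to $L\lambda[t]D[t]$ in each iteration. These errors must then be summed. Here the gradients are compared with their values at a fixed point $c$ below all the estimates. By monotonicity every discrepancy has the favorable sign, so there is no error to sum.

Su and Vaidya ask at the end of \cite{SV3} whether Lipschitz derivatives are necessary. Theorems \ref{thm:crash} and \ref{thm:byz} show that they are not, for any of the three algorithms. Even differentiability can be dropped. Let $h_i'(x)$ denote a fixed choice of subgradient at $x$, still bounded by $L$. Then $h_i'$ is non-decreasing, and $\sum_i\alpha_ih_i'(x)$ is a subgradient of $\sum_i\alpha_ih_i$ at $x$. These are the only properties of derivatives that the proofs use.

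\end{document}
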